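# Sharp Limits on Auditing for Worst-Case Violations of Multi-Differential Fairness

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A fairness audit is most useful when it names the people whom a classifier treats worst. Gitiaux and Rangwala [8] formalize this goal with multi-differential fairness. Among the sub-populations of size at least $\alpha$ in a collection $\mathbb C$, they look for the one on which the classifier's outcome leaks the most about a protected attribute. Leakage is a log-likelihood ratio, and its maximum $\delta_m$ is the *worst-case violation*. Their auditor searches for it by calling a learner for $\mathbb C$ on reweighted data.

Auditing is often described as equivalent to agnostic learning. That equivalence concerns the *product* of a sub-population's size and its disparity, whereas the worst-case violation keeps the two apart. The guarantee in [8, Theorem 3.4] is stated for collections whose members all have size at least $\alpha$, but an ordinary learner enforces no such constraint. This suggests a question: **given a perfect learner for $\mathbb C$, how much of the worst-case violation can an auditor recover?**

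We determine the sharp threshold. For an arbitrary collection, an auditor who keeps the size requirement at $\alpha$ can recover none of it. There are collections with exact polynomial-time risk minimization on which it is NP-hard to tell an arbitrarily large violation from an arbitrarily small one.

Most practical learners return a score whose threshold can be moved. For such collections the answer is a square-root law. If the worst likelihood ratio is $e^{\delta_m}$, four calls to the learner find a sub-population of size at least $\alpha$ that exceeds any prescribed ratio below
$$\sqrt{1+e^{\delta_m}}-1 .$$
For small $\alpha$, doing better is NP-hard. The auditor therefore recovers about half of a large $\delta_m$, and in the worst case cannot tell a threefold disparity from near-perfect fairness.

Both facts follow from a general dichotomy: a learner can certify the convex hull of a fairness criterion and nothing finer.

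**Related Work** Three lines of work are closest to ours. First, Kearns et al. [13] prove that size-weighted auditing is equivalent to weak agnostic learning. Hsu, Huang and Juba [10] audit halfspaces under a size constraint, using a learner for halfspaces of a prescribed mass. Huang and Juba [11] show that size-constrained conditional classification is at least as hard as agnostic learning. Our results show that a size constraint can make the problem strictly harder, and measure by how much.

Second, the reductions in [16, 1, 2] optimize nonlinear functions of a few error rates over *mixtures* of classifiers. The positive half of our dichotomy, for arbitrary collections, is essentially their observation that a learner reveals the convex hull of the achievable rates. A mixture of sub-populations can, however, violate multi-differential fairness when no member of $\mathbb C$ does.

Third, there are lower bounds against linear optimization. Exponential oracle bounds for particular objectives appear in [14, 5]. They hide special sets among simple ones, as we do. NP-hardness despite easy risk minimization is known for many simultaneous losses [6] and for problems that combine two classes [4, 17]. To our knowledge, no earlier work classifies all criteria or gives a sharp threshold for the worst-case violation.

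We also borrow three techniques. Dobzinski and Vondrák [7] used list decoding to turn oracle bounds into NP-hardness in submodular optimization. Enlarging a dense set to meet a size bound comes from the dense subgraph literature [3]. Our entropy estimate follows [12].

**Contributions**

- We find the threshold between size and severity at which auditing passes from four learner calls to NP-hardness (Theorem 3.1). The square-root law is a special case (Corollary 3.2).
- We classify every criterion that depends on a fixed number of rates. Each needs either a constant number of learner calls or exponentially many, and in the second case it is also NP-hard (Theorem 3.3).
- We show that the square-root law is tight for a natural collection, the monotone sub-populations, unless Densest $k$-Subgraph can be approximated within a constant factor (Theorem 4.1).

## 2 Worst-Case Violations and Auditors

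### 2.1 Preliminary

**Notations** An individual has features $x\in\mathfrak X$, a protected attribute $A\in\{-1,1\}$ and a classifier's outcome $Y\in\{-1,1\}$. The collection $\mathbb C\subseteq 2^{\mathfrak X}$ has VC dimension at most $d$. For $S\subseteq\mathfrak X$, define the cell masses $p_{a,y}(S)=\Pr[x\in S,A=a,Y=y]$ and
$$m_y(S)=p_{1,y}(S)+p_{-1,y}(S),\qquad s(S)=\min_y m_y(S),\qquad g(S)=p_{1,1}(S)-p_{-1,1}(S).$$
We call $s(S)$ the size of $S$. Following [8], $S$ is *$\alpha$-strong* if $s(S)\ge\alpha$.

**Assumption 1.** *The data is balanced, that is $\Pr[A=1\mid x]=1/2$ for all $x$. The whole population $\mathfrak X$ is $\alpha$-strong.*

Balanced data is what the reweighting step of [8] aims to produce. Our lower bounds therefore hold even when that step is perfect.

### 2.2 Multi-Differential Fairness

The leakage on a set of positive size is
$$\delta(S)=\max_{a,y}\ \ln\frac{\Pr[Y=y\mid A=a,S]}{\Pr[Y=y\mid A=-a,S]} .$$
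The worst-case violation is $\delta_m(\alpha)=\sup\{\delta(S):S\in\mathbb C,\ s(S)\ge\alpha\}$, with $\sup\emptyset=0$. A classifier is $(\mathbb C_\alpha,\delta)$-multi-differential fair in the sense of [8, Definition 2.2] exactly when $\delta_m(\alpha)\le\delta$.

Balance gives $g=p_{-1,-1}-p_{1,-1}$, so the two cells with outcome $y$ have masses $(m_y\pm|g|)/2$. Hence $|g|\le s\le 1/2$, and
$$\delta(S)\le\delta\iff |g(S)|\le\tau\, s(S),\qquad \tau=\frac{e^\delta-1}{e^\delta+1}.\tag{1}$$
We write $\tau'$ for the same function of $\delta'$.

**Definition 2.1.** *(Audit) Let $0<\alpha'\le\alpha$ and $0<\delta'<\delta$. An $(\alpha,\delta;\alpha',\delta')$-auditor must answer "unfair" when $\delta_m(\alpha)>\delta$, and "fair" when $\delta_m(\alpha')\le\delta'$. A witness is a set $S\in\mathbb C$ with $s(S)\ge\alpha'$ and $\delta(S)>\delta'$.*

Our algorithm produces witnesses. Our lower bounds apply to the verdict alone, so allowing witnesses from outside $\mathbb C$ does not avoid them.

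### 2.3 Learners and Collections

**Learners** A *learner* for $\mathbb C$ receives finitely many points with signed weights $w(x)$. It returns $S\in\mathbb C$ maximizing $w(S)=\sum_{x\in S}w(x)$. This is exact weighted empirical risk minimization.

A family $(\mathfrak X_\varphi,\mathbb C_\varphi)$ indexed by strings is *efficiently learnable* if, given $\varphi$, one can list $\mathfrak X_\varphi$ and run a learner for $\mathbb C_\varphi$ in polynomial time. Such a family is properly agnostically learnable in polynomial time under every distribution.

**Definition 2.2.** *(Graded Collection) $\mathbb C$ is $h$-graded if each of its members lies on a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_n=\mathfrak X$ of members with $\Pr[x\in S_{i+1}\setminus S_i]\le h$ for all $i$.*

For example, take all sets $\{x:\psi(x)\ge t\}$, where $t\in[-\infty,\infty]$ and $\psi$ ranges over a family of scores. This collection is $h$-graded if no score takes a single value with probability $h$ or more. Moving the threshold traverses the chain.

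**Definition 2.3.** *(Intractability) An auditing problem is intractable if both of the following hold.*

1. *It is NP-hard on some efficiently learnable family, even when the distribution is given explicitly.*
2. *A randomized auditor that accesses $\mathbb C$ only through a learner, and errs with probability at most $1/3$, needs $2^{\Omega(d)}$ calls in the worst case, however many samples it draws.*

## 3 Limits of Fairness Diagnostics

### 3.1 The Threshold Between Size and Severity

One parameter distinguishes the two kinds of collections:
$$\beta=\alpha'\quad\text{(arbitrary collections)},\qquad\qquad \beta=\alpha'\frac{e^{\delta'}}{1+e^{\delta'}}\quad\text{(graded collections)}.$$
Informally, $\beta$ is the largest disparity $|g|$ that a fair classifier can have on a set too small to be audited. It is smaller for graded collections because such a set must remain fair as it grows to size $\alpha'$. Put
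$$\mu=\max\Big\{0,\frac{\tau'-2\beta}{1-2\beta}\Big\},\qquad \Delta=(1-\mu)(\alpha-\beta)-(1-\tau)\alpha .$$

**Algorithm 1** Learn and Enlarge

1. **Input:** a sample, a learner for $\mathbb C$, and $\alpha,\delta,\alpha',\delta'$. Hats denote sample estimates. Set $\xi=\Delta/8$.
2. For each $(a,y)\in\{-1,1\}^2$, call the learner to maximize $a\hat g(S)-\mu\hat m_y(S)$. Let $T$ attain the largest of the four values.
3. If that value is at most $(1-\mu)\beta+6\xi$, **return** "fair".
4. For an arbitrary collection, set $W=T$. For a graded collection, move up a chain starting at $T$ and let $W$ be the first set with $\hat s(W)\ge\alpha'+\xi$, or $\mathfrak X$ if there is none.
5. **Return** "unfair" and $W$.

The chain is needed only to produce the witness.

**Theorem 3.1.** *(Sharp Threshold) Fix $0<\alpha'\le\alpha\le1/4$ and $0<\delta'<\delta$, and consider the inequality*
$$(1+e^{\delta})\Big(1-\frac{\beta}{\alpha}\Big)\;>\;\max\Big\{2,\ (1-2\beta)(1+e^{\delta'})\Big\}.\tag{2}$$

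*(i) If (2) holds, then $\Delta>0$. With $O((d+\log(1/\eta))/\Delta^2)$ samples and four learner calls, Algorithm 1 performs the $(\alpha,\delta;\alpha',\delta')$-audit with probability $1-\eta$, and returns a witness whenever it answers "unfair". In the graded case this holds for all $h\le\Delta/8$. This part does not need $\alpha\le 1/4$.*

*(ii) If the reverse strict inequality holds, the audit is intractable. In the graded case this holds for every fixed $h>0$.*

We make no claim about the case of equality in (2).

### 3.2 The Square-Root Law

The problem posed in [8] is the case $\alpha'=\alpha$.

**Corollary 3.2.** *Let $\alpha'=\alpha\le1/4$.*

*(a) For arbitrary collections, the audit is intractable for all $0<\delta'<\delta$.*

*(b) For graded collections with small enough $h$, Algorithm 1 performs the audit if $e^{\delta'}<\sqrt{1+e^\delta}-1$. The audit is intractable if $e^{\delta'}>\sqrt{(1+e^\delta)/(1-2\alpha)}-1$.*

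*(c) For graded collections with small enough $h$, some $\delta'>0$ is achievable if $e^\delta>3$. If $e^\delta\le3$, the audit is intractable for every $\delta'>0$.*

Indeed, the left side of (2) is $0$ for arbitrary collections and $(1+e^\delta)/(1+e^{\delta'})$ for graded ones. The right side lies between $\max\{2,(1-2\alpha)(1+e^{\delta'})\}$ and $1+e^{\delta'}$.

**Interpretation** For small $\alpha$, a true ratio of 99 guarantees a finding of about 9, a true ratio of 8 guarantees about 2, and a true ratio of 3 guarantees nothing. The disparity that [8] reports for COMPAS happens to be about threefold. Our results cast no doubt on a violation that has been found. They limit what can be concluded from an audit that finds nothing worse.

### 3.3 General Fairness Criteria

Suppose each individual carries a label $j\in[L]$, such as a combination of protected attribute, outcome and ground truth. The label probabilities $b_j>0$ are fixed, known rationals. The *profile* of $S$ is
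$$\pi(S)=\big(\Pr[x\in S\mid \text{label } j]\big)_{j\in[L]}\in[0,1]^L .$$
For $Z\subseteq[0,1]^L$, let $Z^\epsilon$ be its closed $\ell_\infty$-neighborhood of radius $\epsilon$ in the cube.

A criterion is a pair of nonempty compact sets: the acceptable profiles $F$ and the violating profiles $V$. An *$\epsilon$-audit* must answer "unfair" if some member of $\mathbb C$ has its profile in $V^\epsilon$. It must answer "fair" if all members have profiles in $F^\epsilon$.

A *monotone path* is a continuous, coordinatewise nondecreasing path from $(0,\dots,0)$ to $(1,\dots,1)$. Let $F^\uparrow$ be the union of the monotone paths contained in $F$. In the graded case we assume $F^\uparrow\ne\emptyset$.

**Theorem 3.3.** *(Dichotomy) Let $K=\operatorname{conv}F$ for arbitrary collections, and $K=\operatorname{conv}F^\uparrow$ for $h$-graded collections.*

*(i) If $V\cap K=\emptyset$, then for small enough $\epsilon,h>0$ the $\epsilon$-audit can be performed with probability $1-\eta$, using $O(1)$ learner calls and $O(d+\log(1/\eta))$ samples.*

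*(ii) If $V\cap K\neq\emptyset$, then the $\epsilon$-audit is intractable for all fixed $\epsilon,h>0$.*

The exponent in the bound $2^{\Omega(d)}$ has the right order when $F\cap V=\emptyset$ and $\epsilon$ is small. A sample of size $O(d)$ estimates all profiles, and by Sauer's lemma $\mathbb C$ has $2^{O(d)}$ traces on it. The learner can test whether a partial labeling extends to a member of $\mathbb C$, so backtracking lists these traces.

**Corollary 3.4.** *Let $\Psi:[0,1]^L\to\mathbb R$ be continuous. If $\Psi$ is quasi-convex, then $\sup_{S\in\mathbb C}\Psi(\pi(S))$ can be estimated to any fixed additive accuracy with $O(1)$ learner calls. Otherwise, estimating it to some fixed accuracy is intractable.*

For the first claim, apply (i) to $F=\{\Psi\le c\}$ and $V=\{\Psi\ge c'\}$ for consecutive points $c<c'$ of a fine grid on the range of $\Psi$. For the second, take a point $p$ on a segment $[z_1,z_2]$ with $\Psi(p)>\max\{\Psi(z_1),\Psi(z_2)\}$, and apply (ii) to $F=\{z_1,z_2\}$ and $V=\{p\}$.

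Size-weighted disparity is convex, which is why it reduces to learning. The condition "small or nearly fair" is a union of two regions, and is not convex.

## 4 Case Study: Monotone Sub-Populations

The collections behind Theorem 3.1(ii) are built for the purpose. The same threshold appears in a natural one.

Let $\mathfrak X$ be a finite partial order, such as criminal records compared coordinatewise, and let $\mathbb C$ consist of its upward-closed sets. A minimum cut computation is a learner for $\mathbb C$ [18]. If every point has probability at most $h$, then $\mathbb C$ is $h$-graded: add a maximal point of the complement, or remove a minimal point of the set.

For $\alpha'=\alpha$, the bound $\mu\le\tau'$ gives
$$\Delta\ge2\alpha\big((1+e^{\delta'})^{-2}-(1+e^\delta)^{-1}\big).$$
So Algorithm 1 achieves any fixed ratio $e^{\delta'}<\sqrt{1+e^\delta}-1$ in time $\mathrm{poly}(|\mathfrak X|,1/\alpha)$, provided every point has probability at most a small constant times $\alpha$.

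In the *$\Gamma$-gap Densest $k$-Subgraph problem*, one is given a graph and positive integers $k,M$. One must decide whether some $k$ vertices span at least $M$ edges, or every $k$ vertices span at most $M/\Gamma$ edges.

**Theorem 4.1.** *Fix $h_0>0$ and $0<\delta'<\delta$ with $e^{\delta'}>\sqrt{1+e^\delta}-1$. For some constant $\Gamma$, the $\Gamma$-gap Densest $k$-Subgraph problem reduces in polynomial time to the $(\alpha,\delta;\alpha,\delta')$-audit of upward-closed sets. The reduction outputs $\alpha$ with $1/\alpha$ polynomially bounded, and every point has probability at most $h_0\alpha$.*

The gap problem is hard for every constant $\Gamma$ under the Small Set Expansion Hypothesis [19]. It also has no polynomial-time algorithm unless 3SAT can be solved in time $O(2^{n^{1-c}})$ for some $c>0$ [15, Theorem 1]. Excluding randomized auditors requires the corresponding assumptions for randomized algorithms.

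## 5 Appendix

### 5.1 Analysis of Algorithm 1

We prove Theorem 3.1(i). We have $1-\tau=2/(1+e^\delta)$ and
$$\frac{2}{1-\mu}=\max\{2,(1-2\beta)(1+e^{\delta'})\},$$
so (2) is equivalent to $\Delta>0$. Put $B=(1-\mu)\beta$. The definitions give
$$0\le\mu\le\tau',\qquad (\tau'-\mu)/2\le B,\qquad (\tau-\mu)\alpha=B+\Delta.\tag{3}$$

By uniform convergence, with probability $1-\eta$ the estimates of $g,m_1,m_{-1}$ are within $\xi$ of their true values on all of $\mathbb C$. Assume this event. Let $\Phi=|g|-\mu s$. Then $|\hat\Phi-\Phi|\le2\xi$. Moreover $T$ maximizes $\hat\Phi$, and the value tested in step 3 is $\hat\Phi(T)$.

**Violations are detected** If $\delta_m(\alpha)>\delta$, then by (1) and (3) some $S\in\mathbb C$ has
$$\Phi(S)>(\tau-\mu)s(S)\ge B+8\xi .$$
Hence $\hat\Phi(T)>B+6\xi$, and the algorithm answers "unfair".

**The returned set is a witness** Suppose the algorithm answers "unfair", so that $\Phi(T)>B+4\xi$. Since $s\ge|g|$, we have $\Phi\le(1-\mu)|g|$. Therefore
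$$|g(T)|>\beta+4\xi.\tag{4}$$
Also $\delta(T)>\delta'$, since otherwise (1) and (3) would give $\Phi(T)\le(\tau'-\mu)s(T)\le B$. For an arbitrary collection, $s(T)\ge|g(T)|>\alpha'$, so $T$ is a witness.

For a graded collection, $s(W)\ge\alpha'$ by the stopping rule or by Assumption 1. If $W=T$ we are done. Otherwise the predecessor of $W$ on the chain has $\hat s<\alpha'+\xi$, so
$$s(W)<\alpha'+2\xi+h\le\alpha'+3\xi.$$
Choose $y$ with $m_y(W)=s(W)$. In $T$, the larger cell with outcome $y$ has mass $(m_y(T)+|g(T)|)/2\ge|g(T)|$. By (4), that cell has mass more than $\beta+4\xi$ in $W\supseteq T$. The other cell of $W$ with outcome $y$ then has mass less than $\alpha'-\beta$. Their ratio exceeds $\beta/(\alpha'-\beta)=e^{\delta'}$, so $W$ is a witness.

In particular, the algorithm answers "fair" whenever $\delta_m(\alpha')\le\delta'$. ∎

### 5.2 Proof of Theorem 3.3(i)

We first show that $F^\uparrow$ is stable. Suppose $z_n\in(F^{\epsilon_n})^\uparrow$, where $\epsilon_n\ge0$, $\epsilon_n\to0$ and $z_n\to z$. Parametrize a monotone path through $z_n$ in $F^{\epsilon_n}$ by the sum of its coordinates. These paths are 1-Lipschitz. By Arzelà–Ascoli, a subsequence converges to a monotone path through $z$ in $F$. Thus $F^\uparrow$ is compact, and for each $r>0$ we have $(F^{2\epsilon})^\uparrow\subseteq(F^\uparrow)^r$ once $\epsilon$ is small.

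In both cases $K$ is compact, convex and disjoint from the compact set $V$. By separation and compactness, there are $r>0$ and finitely many rational vectors $c_i$, with $\|c_i\|_1\le1$, such that each $p\in V$ satisfies
$$c_i\cdot p\ge M_i+5r\quad\text{for some } i,\qquad\text{where } M_i=\max_{z\in K}c_i\cdot z .$$

Take $\epsilon\le r$. In the graded case, also require $(F^{2\epsilon})^\uparrow\subseteq K^r$ and $h\le\epsilon\min_jb_j$.

In a fair instance every profile lies in $K^r$. This is immediate for arbitrary collections. For graded ones, joining the profiles along a chain gives a monotone path in $F^{2\epsilon}$.

Hence $\sup_Sc_i\cdot\pi(S)\le M_i+r$ for all $i$ in a fair instance, while $\sup_Sc_i\cdot\pi(S)\ge M_i+4r$ for some $i$ in an unfair one. The quantity $c_i\cdot\pi(S)$ is the expectation of $\mathbb 1(x\in S)\,c_{ij}/b_j$, where $j$ is the individual's label. One learner call on $O(d+\log(1/\eta))$ samples therefore estimates each supremum within $r$. ∎

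### 5.3 Proof of Theorem 3.3(ii)

We start from a fair collection of *public* sets and add *hidden* sets, one of which is a violation. A weight vector will be able to favor a hidden set only if it nearly identifies that set.

**Setup** Write a point $p\in V\cap K$ as a finite convex combination $\sum_l\theta_lz_l$ with $\theta_l>0$.

- For arbitrary collections, take $z_l\in F$ and let $\gamma_l:[0,1]\to F$ be constant at $z_l$.
- For graded collections, take $z_l\in F^\uparrow$ and let $\gamma_l:[0,1]\to F$ be a monotone path with $\gamma_l(1/2)=z_l$.

Put $\gamma=\sum_l\theta_l\gamma_l$. Perturb the $\theta_l$ to be rational, and the $\gamma_l$ to be rational and piecewise linear, keeping them constant or monotone paths respectively. We can do so with each $\gamma_l$ inside $F^{\epsilon/2}$ and with $\|\gamma(1/2)-p\|_\infty\le\epsilon/2$. Fix a rational $0<\rho\le\min\{\epsilon/2,1\}$ and let $\kappa=\frac\rho2\min_l\theta_l$.

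Let $\mathfrak X=[L]\times\Omega$, where $N=|\Omega|\ge\max\{4/\kappa,1/h\}$. The point $(j,\omega)$ has label $j$ and probability $b_j/N$.

**Public Sets** Call $S\subseteq\mathfrak X$ *public* if $\|\pi(S)-\gamma_l(t)\|_\infty\le\rho$ for some $l$ and $t$. Let $\mathbb C_0$ be the collection of public sets. Their profiles lie in $F^\epsilon$.

Write $\operatorname{opt}(w)=\max_{S\in\mathbb C_0}w(S)$. A maximizer can be found in polynomial time: enumerate the $(N+1)^L$ vectors of label counts, and for each public one take the heaviest points of each label.

In the graded case, $\mathbb C_0$ is $h$-graded. Let $S$ have counts $n_j$ and a profile within $\rho$ of $\gamma_l(t_0)$. Consider the counts
$$\max\{n_j,\lfloor N\gamma_{l,j}(t)\rfloor\}\ \text{ for } t\ge t_0,\qquad \min\{n_j,\lfloor N\gamma_{l,j}(t)\rfloor\}\ \text{ for } t\le t_0 .$$
They stay within $\rho N$ of $N\gamma_{l,j}(t)$, move by unit jumps, and end at $N$ and $0$ respectively. Their values at $t_0$ can be reached from $(n_j)$ one point at a time, staying within $\rho N$ of $N\gamma_l(t_0)$. This gives a chain of public sets through $S$ with steps of probability at most $1/N$.

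**Lemma 5.1.** *Let $f:\mathfrak X\to[0,1]$ and $t\in[0,1]$ satisfy $\frac1N\sum_\omega|f(j,\omega)-\gamma_j(t)|\le\kappa$ for every $j$. Then $\langle w,f\rangle\le\operatorname{opt}(w)$ for every $w\in\mathbb R^{\mathfrak X}$.*

*Proof.* For $x=(j,\omega)$, write $e=\gamma_j(t)$ and $e_l=\gamma_{l,j}(t)$, and define
$$f_l(x)=\begin{cases}e_l+(1-e_l)\dfrac{f(x)-e}{1-e}&\text{if } f(x)>e,\\[2mm] e_l&\text{if } f(x)=e,\\[1mm] e_l\,f(x)/e&\text{if } f(x)<e.\end{cases}$$
Then $f_l(x)\in[0,1]$ and $\sum_l\theta_lf_l=f$. The differences $f_l(x)-e_l$ all have the same weak sign, so $\theta_l|f_l(x)-e_l|\le|f(x)-e|$. The average of $f_l$ on label $j$ is therefore within $\kappa/\theta_l\le\rho/2$ of $\gamma_{l,j}(t)$.

Choose $l$ with $\langle w,f_l\rangle\ge\langle w,f\rangle$. While a label has two fractional coordinates, move mass from the one with smaller $w$ to the other until one becomes integral. Then round the last fractional coordinate of each label in the direction favored by $w$.

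The weight never decreases, and each average moves by at most $1/N\le\rho/2$. The result is the indicator of a public set. ∎

**The Lower Bound on Learner Calls** Draw independent uniform values $U_x\in\{0,\dots,N-1\}$ for $x\in\mathfrak X$, and let
$$H_t=\{(j,\omega):U_{j,\omega}<\lfloor N\gamma_j(t)\rfloor\}.$$
There are at most $LN+1$ distinct threshold vectors as $t$ varies. Let $\mathbb C_U=\mathbb C_0\cup\{H_t:t\in[0,1]\}$.

By Hoeffding's inequality, with probability $1-o(1)$ as $N\to\infty$ we have $\pi(H_{1/2})\in V^\epsilon$. In the graded case, also with probability $1-o(1)$, the sets $H_t$ form a chain from $\emptyset$ to $\mathfrak X$ with steps of probability at most $h$. So $\mathbb C_U$ is a valid unfair instance with probability $1-o(1)$, whereas $\mathbb C_0$ is fair.

Fix $w$ and $t$. Let $E$ be the event $w(H_t)>\operatorname{opt}(w)$, and suppose $\Pr[E]>0$. Put $f=\mathbb E[\mathbb 1_{H_t}\mid E]$ and $e_j=\lfloor N\gamma_j(t)\rfloor/N$. Since $\langle w,f\rangle>\operatorname{opt}(w)$, Lemma 5.1 gives a label $j$ with
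$$\frac1N\sum_\omega|f(j,\omega)-e_j|>\kappa-\frac1N\ge\frac\kappa2 .$$
The relative entropy of the law of $\mathbb 1_{H_t}$ given $E$, with respect to its unconditional law, is $\ln(1/\Pr[E])$. The unconditional law is a product. Superadditivity, Pinsker's inequality and Cauchy–Schwarz therefore give
$$\ln\frac1{\Pr[E]}\ \ge\ 2\sum_\omega\big(f(j,\omega)-e_j\big)^2\ \ge\ \frac{\kappa^2N}2 .$$

Let the learner return a fixed heaviest public set whenever that set is optimal. Fix the auditor's coins and samples. Its $Q$ calls on $\mathbb C_0$ do not depend on $U$, so it receives the same answers on $\mathbb C_U$ except with probability at most $Q(LN+1)e^{-\kappa^2N/2}$. Distinguishing the two collections requires $Q=2^{\Omega(N)}$, and both have VC dimension at most $LN$. Supplying chains does not help, since a public set lies on a public chain.

**NP-Hardness** We use the following theorem of Guruswami and Sudan [9]. *Given $m$ distinct points of $\mathbb F_q^2$ and an integer $n\ge1$, one can list all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{nm}$ of the points, in time $\mathrm{poly}(m,q)$.* The points may share first coordinates.

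Let $\varphi$ be a 3-CNF formula in $n$ variables. Put $R=\lceil4/\kappa^2\rceil$ and choose a prime $q=O(n)$ with $q\ge\max\{4nR/\kappa^2,1/h\}$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and take $\Omega=\mathbb F_q^3$. The points $(j,i,u,v)$ with a given $i$ form *block $i$*. For a symbol $\sigma\in\mathbb F_q$, define a subset of block $i$ by
$$I^t_{i,\sigma}=\{(j,i,u,v):\ (u\sigma+v\bmod q)<\lfloor q\gamma_j(t)\rfloor\}.$$

Regard an assignment as the coefficient vector of a polynomial $P$ of degree less than $n$. Define
$$H_{P,t}=\bigcup_{i\in\mathbb F_q}I^t_{i,P(i)},\qquad \mathbb C_\varphi=\mathbb C_0\cup\{H_{P,t}:\ P\text{ satisfies }\varphi,\ t\in[0,1]\}.$$
The profile of $H_{P,t}$ is $(\lfloor q\gamma_j(t)\rfloor/q)_j$. Consequently:

- If $\varphi$ is unsatisfiable, then $\mathbb C_\varphi=\mathbb C_0$ and the instance is fair.
- If $P$ satisfies $\varphi$, then $\pi(H_{P,1/2})\in V^\epsilon$ and the instance is unfair.
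- In the graded case, the sets $H_{P,t}$ form a chain from $\emptyset$ to $\mathfrak X$ with steps of probability at most $1/q$. Hence $\mathbb C_\varphi$ is $h$-graded.

It remains to give a polynomial-time learner for $\mathbb C_\varphi$. Given $w$, it computes a heaviest public set. Then, for each of the at most $Lq+1$ threshold vectors $(\lfloor q\gamma_j(t)\rfloor)_j$, it does the following.

1. For each block $i$, let $\Lambda_i$ consist of $R$ symbols $\sigma$ with the largest values of $w(I^t_{i,\sigma})$.
2. List the polynomials $P$ of degree less than $n$ such that $P(i)\in\Lambda_i$ for more than $\kappa q/2$ blocks. The theorem above applies with $m=Rq$, because $\kappa q/2\ge\sqrt{nRq}$.
3. Keep $H_{P,t}$ for each listed $P$ that encodes a satisfying assignment.

The learner returns the heaviest set it has found. To prove it exact, we show that $w(H_{P,t})\le\operatorname{opt}(w)$ for every unlisted $P$.

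Define $f$ block by block. If $P(i)\in\Lambda_i$, let $f$ be the indicator of $I^t_{i,P(i)}$. Otherwise, let $f$ be the average of the indicators of $I^t_{i,\sigma}$ over $\sigma\in\Lambda_i$. By the choice of $\Lambda_i$, we have $\langle w,f\rangle\ge w(H_{P,t})$.

Fix a label $j$. For uniform $(u,v)$, the values $u\sigma+v$ for distinct $\sigma$ are uniform and pairwise independent. On a block of the second kind, $f$ therefore has mean $\lfloor q\gamma_j(t)\rfloor/q$ and variance at most $1/(4R)$. Its average distance from $\gamma_j(t)$ on that block is at most
$$\frac1{2\sqrt R}+\frac1q\le\frac\kappa2 .$$
Blocks of the first kind form at most a $\kappa/2$ fraction of all blocks, and there the distance is at most $1$. Lemma 5.1 applies and gives $\langle w,f\rangle\le\operatorname{opt}(w)$. ∎

### 5.4 Proof of Theorem 3.1(ii)

In the instances of Section 5.3, the label is a function of $x$. Draw $A$ uniformly and independently of $x$. Let the classifier output $A$, $-A$, $1$ and $-1$ on labels 1, 2, 3 and 4 respectively. The data is then balanced.

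Describe a set by its masses $\nu_j=b_j\pi_j$. This rescaling preserves convex hulls and monotonicity, and sends $(1,\dots,1)$ to $b$. In these coordinates,
$$g=\frac{\nu_1-\nu_2}2,\qquad s=\frac{\nu_1+\nu_2}2+\min\{\nu_3,\nu_4\}.$$

The regions
$$O_{\rm fair}=\{s<\alpha'\}\cup\{|g|<\tau's\},\qquad O_{\rm unfair}=\{s>\alpha,\ |g|>\tau s\}$$
are open. By (1) and Section 5.3 with small $\epsilon$, it suffices to find a compact $F\subseteq O_{\rm fair}$ and a point $p\in K\cap O_{\rm unfair}$, and to take $V=\{p\}$.

Choose rationals $\lambda\in(1,e^{\delta'})$, $\alpha_0<\alpha'$ and $\alpha_1>\alpha$, sufficiently close to $e^{\delta'}$, $\alpha'$ and $\alpha$ respectively. Let $\beta_0=\alpha_0$ for arbitrary collections and $\beta_0=\alpha_0\lambda/(1+\lambda)$ for graded ones. Then $\beta_0<\beta\le1/4$, and $\beta_0$ is close to $\beta$.

The left side of (2) is below one of the two terms on the right. In both of the resulting cases our instance has $s(\mathfrak X)=1/2$, so Assumption 1 holds.

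**Case 1:** $(1+e^\delta)(1-\beta/\alpha)<(1-2\beta)(1+e^{\delta'})$.

Use only labels 1 and 2, with $b=(\lambda,1)/(1+\lambda)$. Let $z=(2\beta_0,0)$, which is at most $b$ coordinatewise.

For arbitrary collections take $F=\{z,b\}$. For graded ones take the polygonal path
$$0\to z\to(2\beta_0,2\beta_0/\lambda)=2\alpha_0b\to b .$$
Every point of $F$ has $s\le\alpha_0$ or $\nu_1/\nu_2=\lambda$, so $F\subseteq O_{\rm fair}$.

We have $s(z)=\beta_0$ and $s(b)=1/2$. Let $p$ be the point of the segment $[z,b]$ with $s=\alpha_1$. At $p$,
$$\nu_2=\frac{\alpha_1-\beta_0}{(1/2-\beta_0)(1+\lambda)},\qquad 1+\frac{\nu_1}{\nu_2}=\frac{2\alpha_1}{\nu_2}=\frac{(1-2\beta_0)(1+\lambda)}{1-\beta_0/\alpha_1}>1+e^\delta .$$
The last step holds because the strict inequality defining this case survives small perturbations. Thus $p\in O_{\rm unfair}$.

**Case 2:** $(1+e^\delta)(1-\beta/\alpha)<2$, that is, $\tau\alpha<\beta$.

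Use $b=(2\beta_0,2\beta_0/\lambda,c,c)$, where $c=1/2-\beta_0(1+1/\lambda)>0$. Put
$$z_0=(2\beta_0,0,0,0),\qquad z_3=(2\beta_0,0,c,0),\qquad z_4=(2\beta_0,0,0,c).$$

For arbitrary collections take $F=\{z_0,z_3,z_4\}$, on which $s=\alpha_0$. For graded ones take the union, over $j\in\{3,4\}$, of the paths
$$0\to z_0\to z_j\to z_j+(0,2\beta_0/\lambda,0,0)\to b .$$
On the first three legs, $s\le\beta_0(1+1/\lambda)=\alpha_0$. On the last, $g=\beta_0(1-1/\lambda)$ and $s\ge\alpha_0$, so $g/s\le(\lambda-1)/(\lambda+1)<\tau'$. Hence $F\subseteq O_{\rm fair}$.

The hull $K$ contains $(2\beta_0,0,t,t)$ for $0\le t\le c/2$. At this point $g=\beta_0$ and $s=\beta_0+t$. Since $\beta_0+c/2>1/4\ge\alpha$, we can choose $t$ so that $s=\alpha_1$. Then $g=\beta_0>\tau\alpha_1$, and the point lies in $O_{\rm unfair}$. ∎

### 5.5 Proof of Theorem 4.1

Choose a rational $\lambda\in(1,e^{\delta'})$ with $\lambda(2+\lambda)>e^\delta$. Choose a rational $\zeta\in(0,1/4)$ so small that $t=\frac1{1+\lambda}+2\zeta<1$ satisfies
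$$\frac{\lambda(1+t)}{t+\zeta}>e^\delta,\qquad \frac\lambda{1-\zeta}\le e^{\delta'} .\tag{5}$$
This is possible because the first ratio tends to $\lambda(2+\lambda)$ as $\zeta\to0$. Put $\Gamma=8/\zeta^5$.

Take a gap instance with $n$ vertices and edge set $E$. We may assume $2\le k\le n$ and $M\le|E|$.

**Construction** Choose a prime $q\ge\max\{n,k/\zeta\}$ with $q=O(n)$, and identify the vertices with distinct elements of $\mathbb F_q$. For $(u,v)\in\mathbb F_q^2$, let $B_{u,v}$ be the set of vertices $i$ with $(ui+v\bmod q)<\lfloor\zeta q/k\rfloor$.

For uniform $(u,v)$, vertices belong to $B_{u,v}$ pairwise independently, with a common probability in $[\zeta/(2k),\zeta/k]$. The union bound and Chebyshev's inequality give two facts.

- A set of $k$ vertices meets at most a $\zeta$ fraction of the sets $B_{u,v}$.
- A set of at least $2k/\zeta^2$ vertices meets at least a $1-\zeta$ fraction of them.

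Each point of $\mathfrak X$ receives a pair of weights $(\nu_1,\nu_2)$: the mass of individuals with $Y=A$, and the mass with $Y=-A$. The attribute $A$ is uniform and independent of both the point and this type. There are three layers:

- one top point, with weights $(\lambda,0)$;
- a middle point for each $(u,v)$, with weights $(0,1/q^2)$;
- a bottom point for each edge, with weights $\frac tM(\lambda,1)$.

The top point lies above all others. An edge lies below $(u,v)$ when one of its endpoints is in $B_{u,v}$.

Normalize by the total weight $Z=(1+\lambda)(1+t|E|/M)$, and set $\alpha=(1+\lambda)(1+2\zeta)/(2Z)$. Then $\frac1{2(1+|E|)}\le\alpha\le\frac12=s(\mathfrak X)$. A set with total weights $(\nu_1,\nu_2)$ has leakage $|\ln(\nu_1/\nu_2)|$. It is $\alpha$-strong exactly when
$$\nu_1+\nu_2\ge(1+\lambda)(1+2\zeta).$$

**Dense Case** Suppose a set $U$ of $k$ vertices spans at least $M$ edges. Take $M$ of these edges, the middle points whose sets meet $U$, and the top point. This set is upward closed, with $\nu_1=\lambda(1+t)$ and $t\le\nu_2\le t+\zeta$. It is $\alpha$-strong because $\lambda+(1+\lambda)t=(1+\lambda)(1+2\zeta)$. By (5), its leakage exceeds $\delta$.

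**Sparse Case** Let $S$ be upward closed and $\alpha$-strong. The top two layers weigh $1+\lambda$ in total, so the bottom points of $S$ have total weights $r(\lambda,1)$ with $r\ge2\zeta$. Thus $S$ contains at least $rM/t>\zeta M$ edges.

Let $U$ be the set of their endpoints. Suppose $|U|<2k/\zeta^2$. Averaging over the $k$-subsets of $U$, or enlarging $U$ if $|U|<k$, shows that $U$ spans at most
$$\max\Big\{1,\ \binom{|U|}2\Big/\binom k2\Big\}\frac M\Gamma\ \le\ \frac{8}{\zeta^4}\cdot\frac M\Gamma=\zeta M$$
edges, a contradiction. Hence $|U|\ge2k/\zeta^2$.

Being upward closed, $S$ contains the top point and at least a $1-\zeta$ fraction of the middle layer. So $\nu_1=\lambda(1+r)$ and $1-\zeta+r\le\nu_2\le1+r$. By (5),
$$1<\lambda\le\frac{\nu_1}{\nu_2}\le\frac{\lambda}{1-\zeta}\le e^{\delta'} .$$
Therefore $\delta_m(\alpha)\le\delta'$.

**Small Point Masses** Finally, split each point into $\lceil1/(h_0\alpha)\rceil$ incomparable copies of equal weight, ordered like the originals. Every point now has probability at most $h_0\alpha$. In the dense case, take all copies of each chosen point. In the sparse case, count an edge as belonging to $S$ when any of its copies does. Both arguments are unchanged. ∎
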